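\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\unif}{\mathrm{Unif}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\States}{\mathcal{S}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Explicit uncertainty relations for weakly entangled states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
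We construct in deterministic polynomial time a quantum circuit on $n$ qubits, divided equally between two parties, which makes the measurement outcome of every weakly entangled state almost uniform. For a small absolute constant $c>0$, all large $n$ and every state of Schmidt rank at most $2^{cn}$, the outcome has at least $n-2$ bits of entropy. After its last $b$ bits are discarded, it is within $2^{-b/2}+2^{-cn}$ of uniform in Hellinger distance. To our knowledge, relations of this strength were known only for Haar random unitaries.

This gives an efficient keyless scheme which hides a uniformly distributed message of at least $n-2\log_2(1/\varepsilon)-3$ bits in $n$ qubits, with Bayesian error $\varepsilon\ge 2^{1-cn}$, from parties who may exchange $cn$ qubits and any number of classical bits. No scheme with perfect decoding can hide more, up to an additive constant.

The method also yields efficient universal entanglers, which map every product state of $n+n$ qubits to a state with $n-O(\log^2 n)$ bits of entanglement, and explicit restricted isometries with $q^{2-c}$ measurements for $q\times q$ matrices of rank at most $q^c$, where $q$ is a large power of two.
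\end{abstract}

\section{Introduction}

\subsection{General overview}

Strong uncertainty relations assert that the outcome of a quantum measurement is close to uniformly distributed, whichever state from a given set is measured. They underlie information locking and data hiding, and their sharpest forms are obtained by choosing the measurement at random. In this article we remove the randomness from one of these forms.

Let $\Ha=\Ha_A\otimes\Ha_B$ have dimension $d=d_Ad_B$. For a unit vector $\psi\in\Ha$, let $p^A_\psi$ be the distribution of the outcome when $\Ha_A$ is measured in the computational basis. Fawzi, Hayden and Sen \cite{FHS} proved that for a few independent Haar unitaries $U_s$, the distribution $p^A_{U_s\psi}$ is close to uniform for every $\psi$ and most $s$. The random index $s$, which we call the \emph{seed}, is necessary if all states are to be covered.

Adamczak \cite{Ada} found the optimal parameters in this result and strengthened it to the Hellinger distance $D_H$. He also showed that on smaller sets of states no seed is needed. Suppose that $\Ha$ has a second decomposition $\Ha_X\otimes\Ha_Y$, into systems held by Alice and Bob. Let $\Lambda_r$ be the set of unit vectors of Schmidt rank at most $r$ with respect to it. Adamczak's bound in terms of the Gaussian mean width, which he spells out for $r=1$, gives for a single Haar unitary $U$
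\begin{equation}\label{eq:haar}
\E\sup_{\psi\in\Lambda_r}D_H\big(p^A_{U\psi},\unif\big)\le\frac1{\sqrt{d_B}}+C\sqrt{\frac r{\min(d_X,d_Y)}} .
\end{equation}
He deduced that one can hide a uniform message from separable measurements using no key and only $2\log_2(1/\varepsilon)+O(1)$ additional qubits. The guarantee is Bayesian: after any outcome, the posterior distribution of the message is $\varepsilon$-close to the prior.

A Haar unitary needs exponentially many gates, so one would like an efficient substitute. The usual approaches do not provide one. Unitary designs suffice against adversaries of bounded computational power (see \cite{BKR}), but a union bound over all product states calls for a design of exponential order. One could hide a short key by an existing scheme \cite{DLT,HLSW} and lock the message under this key as in \cite{FHS}. The key register can then be teleported, so the overhead must exceed the amount of quantum communication that is tolerated.

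There is also a structural obstacle, in the spirit of Hayden and Winter \cite{HW}. Take two copies of $\Ha$, and let each party hold a maximally entangled state of its own two systems. This is a product state between Alice and Bob, yet for every $U$ the two outcomes obtained after $U\otimes\overline U$ coincide. Thus no argument that is stable under tensor products and complex conjugation can show that more than half of the output bits are random.

\subsection{Explicit relations for weakly entangled states}

We show that the leading term of \eqref{eq:haar} is achieved by an explicit circuit of polynomial size, even when $r$ is exponentially large. In the following summary $c>0$ is a small absolute constant, the dimension is large, and the two parties hold equally many qubits.

\begin{itemize}
\item Theorem \ref{th:main} provides one explicit $U$ on $n$ qubits such that $D_H(p^A_{U\psi},\unif)\le d_B^{-1/2}+2^{-cn}$ for all $d_B=2^b$ and all $\psi$ of Schmidt rank at most $2^{cn}$. With a smaller rank and a larger error term, it also covers unequal splits in which each party holds at least $C\log^2n$ qubits.

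\item Theorem \ref{th:seed} is the first stage of the construction. On the same states it produces $\Omega(n)$ bits which are uniform up to an exponentially small \emph{relative} error.

\item In Section \ref{sec:hiding} we hide a uniform message efficiently with overhead at most $2\log_2(1/\varepsilon)+3$, for $\varepsilon\ge2^{1-cn}$, against parties who exchange $cn$ qubits. In Section \ref{sec:optimality} we show that this overhead is optimal up to an additive constant among all schemes with perfect decoding.

\item In Section \ref{sec:entangler} we construct universal entanglers, that is, gates which entangle every product state. Their existence was proved in \cite{CDJYY}, and by \cite{CJKZZ} a Haar unitary makes all product states almost maximally entangled. We know of no earlier efficient construction with the latter property.

\item In Section \ref{sec:matrices} we obtain explicit restricted isometries for matrices of low rank. We also obtain explicit channels whose minimum output min-entropy is $\Omega(n)$ and does not increase when a second copy is added.
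\end{itemize}

The proof has two parts. First we make a short seed out of the state itself. A Bell measurement gives a string that is hard to predict from either party's remaining system. We use it to choose mutually unbiased bases on both sides, and pass the two outcomes to Bourgain's two-source extractor \cite{Bou}. The extractor rests on an incidence theorem, and it is here that the argument ceases to be stable under tensor products.

This stage consumes a number of qubits proportional to $\log r$, and leaves most of them in an uncontrolled state. The second part recovers these qubits. Together with the rest of Alice's system, they are confined to a subspace of small dimension. A long enough seed randomizes all states on such a subspace at once, so it does not matter that the actual state depends on the seed. We obtain such a seed from Bob's qubits, and then use Alice's outcomes as a seed for all that remains.

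Several ingredients are borrowed. The combination of unbiased bases with seeded extractors is due to Indyk \cite{Ind} and to \cite{FHS}. Expanding a small quantum message into a few bilinear forms is standard in communication complexity, and was applied to extractors in \cite{KK}. Passing seeds back and forth resembles alternating extraction \cite{DP}.

\section{Main results}

\subsection{Notation}

A register $R$ is a set of $|R|$ qubits, with Hilbert space $\Ha_R$. Alice holds $X$ and Bob holds $Y$. Registers are measured in the computational basis, and $\pp$ denotes probabilities given by Born's rule. We write $\States(E)$ for the set of mixed states supported on a subspace $E$, and $\Had$ for the Hadamard gate applied to every qubit of a register. By $\mathrm{tr}$ we denote the trace from a field of characteristic two to $\F_2$. The symbol $\log$ stands for the natural logarithm. The constants $C,C_1,C_2,\ldots$ are absolute, and $C$ may change from line to line.

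For probability vectors $p,q$ on a set of size $N$ we put
\begin{gather*}
D_{TV}(p,q)=\frac12\sum_i|p(i)-q(i)|,\qquad D_H(p,q)^2=\frac12\sum_i\big(\sqrt{p(i)}-\sqrt{q(i)}\big)^2,\\
H(p)=-\sum_ip(i)\log p(i),\qquad \chi^2(p)=N\sum_ip(i)^2-1 .
\end{gather*}
We will use the elementary inequalities
\begin{equation}\label{eq:compare}
D_H^2\le D_{TV}\le\sqrt2D_H,\qquad D_H(p,\unif)^2\le\tfrac12\chi^2(p),\qquad H(p)\ge\log N-\log(1+\chi^2(p)).
\end{equation}
A random variable is \emph{$\delta$-uniform} if its law is within $\delta$ of $\unif$ in total variation.

A unitary is \emph{explicit} if a deterministic algorithm, in time polynomial in the number of qubits, outputs a circuit of Hadamard, NOT, CNOT and Toffoli gates that implements it exactly. Work qubits are allowed, provided that they start and end in the state $|0\ra$. In particular, explicit unitaries are real. A family $(V_s)$ indexed by bit strings is explicit if $\sum_s|s\ra\la s|\otimes V_s$ is explicit, and $\E_s$ is the average over $s$. If $f$ is computable in polynomial time, then $|u,y\ra\mapsto|u\oplus f(y),y\ra$ is explicit, and for Boolean $f$ so is $|y\ra\mapsto(-1)^{f(y)}|y\ra$. The fields $\F_{2^\ell}$ can be constructed deterministically in time polynomial in $\ell$ \cite{Sho}.

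\subsection{Uncertainty relations without a seed}

Our main result is the following.

\begin{theorem}\label{th:main}
There is a constant $C_1$ with the following property. Let $n=|X|+|Y|$ and let $k$ be an integer such that
\begin{equation}\label{eq:hyp}
\log_2n\le k\le n,\qquad C_1k\log_2(2n/k)\le\min(|X|,|Y|).
\end{equation}
Then there is an explicit unitary $U$ on $XY$ such that for every $\psi\in\Lambda_{2^k}$ and every $0\le b\le n$,
\begin{align}
D_H\big(p^A_{U\psi},\unif\big)&\le d_B^{-1/2}+2^{-k},\label{eq:mainH}\\
H\big(p^A_{U\psi}\big)&\ge\log d_A-\log(1+2/d_B)-2^{-k}.\label{eq:mainE}
\end{align}
Here $A$ consists of the first $n-b$ output qubits and $d_B=2^b$.
\end{theorem}

If $|X|=|Y|$ and $n$ is large, one may take $k=\lceil cn\rceil$. For $b=0$, \eqref{eq:mainE} says that the complete outcome has at least $n-2$ bits of entropy. We derive Theorem \ref{th:main} from the next result.

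\begin{theorem}\label{th:seed}
There is an integer $C_2$ with the following property. Let $m\ge1$, and let $X_0\subseteq X$ and $Y_0\subseteq Y$ have $C_2m$ qubits each. There is an explicit unitary $W$ on $X_0Y_0$ such that for every $\psi\in\Lambda_{2^m}$, the outcome of measuring the first $m$ output qubits of $W$ satisfies
\[
|2^m\pp(w)-1|\le2^{-m}\qquad\text{for all }w\in\{0,1\}^m .
\]
\end{theorem}

\subsubsection{Relations with a seed}

We need three lemmas. Identify strings of $2e$ bits with pairs $(y_1,y_2)\in\F_{2^e}^2$, and for $x\in\F_{2^e}$ put
\[
M_x=\Had\,\mathrm{diag}\big((-1)^{\mathrm{tr}(xy_1y_2)}\big).
\]
These explicit unitaries define mutually unbiased bases: for $x\ne x'$, all entries of $M_xM_{x'}^\dag$ equal $\pm2^{-e}$, as one sees by summing first over $y_2$.

\begin{lemma}\label{le:mub}
Let $I\subseteq\F_{2^e}$ have $t$ elements, let $\rho$ be a state on $2e$ qubits, and let $p_x(y)=\la y|M_x\rho M_x^\dag|y\ra$. Call $y$ \emph{heavy} for $x$ if $p_x(y)>t2^{-e}$. Then
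\[
\sum_{x\in I}\ \sum_{y\text{ heavy for }x}p_x(y)\le2 .
\]
\end{lemma}

\begin{proof}
There are at most $2^e$ heavy pairs $(x,y)$. The Gram matrix of the corresponding vectors $M_x^\dag|y\ra$ has unit diagonal, and its other entries have modulus at most $2^{-e}$. Its norm is therefore at most $2$. The sum of the projections onto these vectors has the same norm.
\end{proof}

The first part of the next lemma is essentially contained in \cite{FHS}, and we prove it in the form we need. We use the strong extractors of Guruswami, Umans and Vadhan \cite{GUV}. For $\kappa\ge\log_2N$ and $N\ge C\kappa$, they provide a polynomial time computable map $\Gamma\colon\{0,1\}^N\times\{0,1\}^{\sigma}\to\{0,1\}^{\lfloor N/10\rfloor}$, with $\sigma\le C\kappa$, such that
\[
\E_sD_{TV}(\Gamma(\xi,s),\unif)\le2^{-\kappa}
\]
whenever the random string $\xi$ takes each value with probability at most $2^{-N/5}$.

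\begin{lemma}\label{le:seeded}
There is an integer $C_3\ge4$ with the following property. Let $N,h,\kappa$ be positive integers with $\kappa\ge\log_2N$ and $C_3\kappa\le h\le N$. There is an explicit family $(V_s)$ on $N$ qubits, with seed length at most $C_3\kappa\log_2(2N/h)$, such that for every state $\rho$ the law $p_{s,\rho}$ of the first $N-h$ bits in the state $V_s\rho V_s^\dag$ satisfies
\begin{equation}\label{eq:seeded}
\E_sD_{TV}(p_{s,\rho},\unif)\le2^{-\kappa}.
\end{equation}
Moreover, for every subspace $E$ of dimension $D$,
\begin{equation}\label{eq:subspace}
\E_s\sup_{\rho\in\States(E)}D_{TV}(p_{s,\rho},\unif)\le2D^22^{-\kappa}.
\end{equation}
\end{lemma}

We call $(V_s)$ an \emph{$(N,h,\kappa)$-family}.

\begin{proof}
We first extract $j\le N'/10$ bits from $N'$ qubits, where $h\le N'\le N$. Let $u$ be the first $j$ qubits and $y$ the next $2e$ qubits, with $e=\lfloor(N'-j)/2\rfloor$. The seed is a pair $(x,s)$, where $x$ has $2\kappa+2$ bits. Apply $M_x$ to $y$, and then add to $u$ the first $j$ bits of $\Gamma(y,s)$. Here $y$ is padded to length $N'$, and $\Gamma$ has error $2^{-2\kappa-1}$.

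To analyse the outcome we may measure $u$ at the start and condition on the result. By Lemma \ref{le:mub}, the probability that $y$ is heavy is at most $2^{-2\kappa-1}$ on average over $x$. If we spread the heavy mass uniformly over all strings, every string has probability at most $2^{2\kappa+3-e}$. This is at most $2^{-N'/5}$ when $C_3$ is large. Hence the new value of $u$ is within $2^{-2\kappa}$ of uniform, on average over the seed.

Repeat this on the remaining qubits with independent seeds, taking $j=\min(\lfloor N'/10\rfloor,N'-h)$, until $h$ qubits remain. The estimate holds conditionally on the earlier seeds and outcomes, so the errors add. The number of rounds is $O(\log_2(2N/h))$, and it is also at most $N\le2^\kappa$. This gives the seed length and \eqref{eq:seeded}.

For \eqref{eq:subspace}, extend $T_s(\rho)=p_{s,\rho}-\tr(\rho)\unif$ linearly to all operators, and let $(e_i)$ be an orthonormal basis of $E$. By polarization, $|e_i\ra\la e_j|$ is a linear combination of pure states whose coefficients have moduli summing to at most $2$. Thus $\E_s\|T_s(|e_i\ra\la e_j|)\|_1\le4\cdot2^{-\kappa}$. The entries of any $\rho\in\States(E)$ have modulus at most one, so it remains to sum over $i$ and $j$.
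\end{proof}

Lemma \ref{le:seeded} is useful on a subspace only if many more than $\log_2D$ qubits are left unmeasured. The following fourth moment estimate removes this restriction at the price of a long seed.

\begin{lemma}\label{le:final}
There is an explicit family $(G_s)$ on $L$ qubits, with seed length $24L$, such that for every subspace $E$ of dimension $D$ and every $0\le b\le L$,
\[
\E_s\sup_{v\in E,\,\|v\|=1}\chi^2\big(p^A_{G_sv}\big)\le\frac2{d_B}+21D^22^{-L/2}.
\]
Here $A$ consists of the first $L-b$ qubits and $d_B=2^b$.
\end{lemma}

\begin{proof}
Let $N=2^L$ and $G_s=\Had\Sigma_3\Had\Sigma_2\Had\Sigma_1$, where the $\Sigma_i$ are independent diagonal matrices of $8$-wise independent uniform signs. Such signs are given by $(-1)^{\mathrm{tr}f(x)}$, $x\in\F_N$, for a random polynomial $f$ of degree at most $7$.

Write $v'=\Had\Sigma_1v$ and $v''=\Had\Sigma_2v'$, and let $(e_i)$ be an orthonormal basis of $E$. By the fourth moment bound for sums with random signs,
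\begin{equation}\label{eq:l4}
\E\|e_i'\|_4^4\le3/N,\qquad\E\|e_i''\|_4^4\le3/N .
\end{equation}
For $g\in\F_2^L$ put $c_g(u,v)=\sum_xu(x)\overline{v(x+g)}$. By Parseval's identity, if $u$ is a unit vector and $p$ is the law of the bits in a set $J$ in the state $\Had u$, then
\begin{equation}\label{eq:parseval}
\chi^2(p)=\sum_{g\ne0,\ \mathrm{supp}\,g\subseteq J}|c_g(u,u)|^2 .
\end{equation}

Let $\mu_v$ be the law of the last $b$ bits in the state $v''$. For a unit vector $v\in E$, the Cauchy--Schwarz inequality gives $|c_g(\Sigma_2v',\Sigma_2v')|^2\le\sum_{i,j}|c_g(\Sigma_2e_i',\Sigma_2e_j')|^2$. For $g\ne0$ each product of two signs occurs twice in $c_g$, so
\[
\E|c_g(\Sigma_2e_i',\Sigma_2e_j')|^2\le2\,\E\sum_x|e_i'(x)|^2|e_j'(x+g)|^2\le6/N
\]
by \eqref{eq:l4}. Using \eqref{eq:parseval} we obtain
\begin{equation}\label{eq:mu}
\E\sup_v\|\mu_v\|_2^2=\frac{1+\E\sup_v\chi^2(\mu_v)}{d_B}\le\frac1{d_B}+\frac{6D^2}N .
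\end{equation}

Now let $\sigma_x$ be the signs in $\Sigma_3$. By \eqref{eq:parseval},
\[
\chi^2(p^A_{G_sv})=\sum_{g\neq0,\ \mathrm{supp}\,g\subseteq A}\ \sum_{x,y}\sigma_x\sigma_{x+g}\sigma_y\sigma_{y+g}\,v''(x)\overline{v''(x+g)}\,\overline{v''(y)}v''(y+g).
\]
The terms with $y\in\{x,x+g\}$ contribute at most $2\|\mu_v\|_2^2$. The other terms involve four distinct signs. On expanding $v$ in the basis $(e_i)$, their sum becomes a quartic form with coefficients $T_{ijkl}$, and its modulus is at most $(\sum|T_{ijkl}|^2)^{1/2}$. Products of four distinct signs are orthonormal, and each occurs at most $24$ times. Hence
\[
\E|T_{ijkl}|^2\le24\,\E\sum_{g,x,y}|e_i''(x)e_j''(x+g)e_k''(y)e_l''(y+g)|^2\le24\,\E\|e_i''\|_4^2\|e_j''\|_4^2\le72/N .
\]
Together with \eqref{eq:mu}, this bounds the expected supremum by $2/d_B+12D^2/N+9D^2/\sqrt N$.
\end{proof}

\subsubsection{Theorem \ref{th:seed} implies Theorem \ref{th:main}}

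Seeds will be read coherently from registers of the state. If a register is longer than the required seed, only its initial part is used. There are two ways in which we justify this.

\begin{lemma}\label{le:first-seed}
Let $\psi\in\Lambda_{2^m}$ and apply the unitary $W$ of Theorem \ref{th:seed}. Then apply an $(N,h,\kappa)$-family of seed length at most $m$, with seed $w$, to a register that belongs to one party and is disjoint from $X_0Y_0$. The first $N-h$ bits of this register are then $(2^{-m}+2^{-\kappa})$-uniform.
\end{lemma}

\begin{proof}
Let $\Pi_w$ be the projection corresponding to the outcome $w$, and let $F_{w,a}=V_w^\dag(|a\ra\la a|\otimes\id)V_w$. Then $\pp(w,a)=\|\Pi_wWF_{w,a}\psi\|^2$. Since $F_{w,a}$ is local, $F_{w,a}\psi$ has Schmidt rank at most $2^m$. By Theorem \ref{th:seed}, $\pp(w,a)$ equals $2^{-m}\|F_{w,a}\psi\|^2$ up to a relative error $2^{-m}$. Sum over $w$ and use \eqref{eq:seeded}.
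\end{proof}

\begin{lemma}\label{le:later-seed}
Let $T,S,R$ be disjoint registers such that the outcome of $(T,S)$ is $\delta$-uniform. Suppose that the state of $R$, conditioned on the outcome $(t,s)$, is supported on a subspace $E_t$ of dimension at most $D$ which does not depend on $s$. Apply an $(|R|,h,\kappa)$-family to $R$ with seed $S$. Then $T$, $S$ and the first $|R|-h$ bits of $R$ are jointly $(\delta+2D^22^{-\kappa})$-uniform.
\end{lemma}

\begin{proof}
Write the joint law as $p(t,s)p(a|t,s)$, taking $p(\cdot|t,s)$ uniform when $p(t,s)=0$. Replacing $p(t,s)$ by the uniform law changes it by at most $\delta$. Now apply \eqref{eq:subspace} to $E_t$ for each $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\nu=\min(|X|,|Y|)$ and define successively
\begin{gather*}
\kappa=2k+8,\qquad m=2C_3\kappa,\qquad g=C_2m,\qquad \kappa'=\kappa+1+2(k+3g),\qquad h=C_3\kappa',\\
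\Delta=k+g+m+h,\qquad \kappa''=\kappa+1+2\Delta,\qquad L=C_3\kappa''.
\end{gather*}
All these numbers lie between $k$ and $Ck$, so every seed below has length at most $Ck\log_2(2n/k)$. By \eqref{eq:hyp}, with $C_1$ large, these numbers and seed lengths are all at most $\nu/8$. Split $X=X_0X_1$ and $Y=Y_0Y_1$ with $|X_0|=|Y_0|=g$.

The unitary $U$ consists of five steps. They produce registers $S_1,S_2,S_3$ which are afterwards used only as controls. In the analysis we may therefore measure each of these as soon as it is produced. Fix $\psi\in\Lambda_{2^k}$.

\medskip\noindent\emph{Step 1.} Apply $W$ to $X_0Y_0$.

\medskip\noindent\emph{Step 2.} Let $S_1$ be the first $\lfloor\nu/4\rfloor$ qubits of $Y_1$, and let $Y_2$ be the rest. Apply a $(|Y_1|,|Y_2|,\kappa)$-family $(V_w)$ to $Y_1$ with seed $w$. Since $|Y_2|\ge|Y_1|/2$, the seed length is at most $m$. By Lemma \ref{le:first-seed}, $S_1$ is $2\cdot2^{-\kappa}$-uniform.

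\medskip\noindent\emph{Step 3.} Apply a $(|X|+g,h,\kappa')$-family to $XY_0$ with seed $S_1$. Note that this register includes all the qubits used in Step 1. Call its last $h$ qubits $Z$ and the others $S_2$, so that $|S_2|\ge\nu/2$.

The reduced state $\rho_{X_1}$ of $\psi$ has rank at most $2^{k+g}$, and Steps 1 and 2 do not act on $X_1$. So before Step 3, whatever the outcome of $S_1$, the state of $XY_0$ is supported on the fixed subspace $\Ha_{X_0Y_0}\otimes\mathrm{supp}\,\rho_{X_1}$. Its dimension is at most $2^{k+3g}$. By Lemma \ref{le:later-seed} and the choice of $\kappa'$, the pair $(S_1,S_2)$ is $3\cdot2^{-\kappa}$-uniform.

\medskip\noindent\emph{Step 4.} Reserve two disjoint parts $S'$ and $S''$ of $S_2$ as seeds for this step and the next. Apply a $(|ZY_2|,L,\kappa'')$-family $(V'_{s'})$ to $ZY_2$ with seed $S'$. Call its last $L$ qubits $R$ and the others $S_3$.

The reduced state $\rho_{Y_1}$ of $\psi$ also has rank at most $2^{k+g}$. For an outcome $s_1$ of $S_1$ put
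\[
F_{s_1}=\sum_{w\in\{0,1\}^m}(\la s_1|\otimes\id)V_w\,(\mathrm{supp}\,\rho_{Y_1})\subseteq\Ha_{Y_2},\qquad E_{s_1}=\Ha_Z\otimes F_{s_1}.
\]
Then $\dim E_{s_1}\le2^{\Delta}$. After Step 2, the state conditioned on $s_1$ lies in $\Ha_{XY_0}\otimes F_{s_1}$, and Step 3 does not act on $Y_2$. Hence before Step 4 the state of $ZY_2$, conditioned on $(s_1,s_2)$, is a vector in $E_{s_1}$. This subspace does not depend on $s_2$. By Lemma \ref{le:later-seed}, $(S_1,S_2,S_3)$ is $\delta$-uniform with
\[
\delta=4\cdot2^{-\kappa}=2^{-2k-6}.
\]

\medskip\noindent\emph{Step 5.} Apply the family of Lemma \ref{le:final} to $R$ with seed $S''$, and arrange the output qubits in the order $S_1S_2S_3R$.

Before this step the state of $R$, conditioned on $t=(s_1,s_2,s_3)$, is a vector in $(\la s_3|\otimes\id)V'_{s'}E_{s_1}$. This subspace has dimension at most $2^\Delta$ and does not depend on $s''$. Suppose that $b\le L$, and write $p=p^A_{U\psi}$ as $p(t)p(a|t)$, with $p(\cdot|t)$ uniform when $p(t)=0$. Let $q$ be obtained by replacing $p(t)$ with the uniform law. Then $\chi^2(q)$ is the uniform average over $t$ of $\chi^2(p(\cdot|t))$. Averaging first over $s''$ and using Lemma \ref{le:final}, we get
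\begin{equation}\label{eq:q}
D_{TV}(p,q)\le\delta,\qquad\chi^2(q)\le\frac2{d_B}+21\cdot2^{2\Delta-L/2}\le\frac2{d_B}+2^{-\kappa}.
\end{equation}
If $b>L$, then \eqref{eq:q} holds with $q=\unif$.

By \eqref{eq:compare} and \eqref{eq:q}, $D_H(p,\unif)\le\sqrt\delta+d_B^{-1/2}+2^{-\kappa/2}$, which gives \eqref{eq:mainH}. By the Fannes--Audenaert inequality, $|H(p)-H(q)|$ is at most $\delta\log d_A$ plus the binary entropy of $\delta$, hence at most $\delta n+2\sqrt\delta$. Since $n\le2^k$, the last inequality in \eqref{eq:compare} now gives \eqref{eq:mainE}. Each of the five steps is explicit.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:seed}}

We use the incidence theorem of Bourgain, Katz and Tao \cite{BKT}, in the form stated in \cite{Zuc}.

\begin{theorem}\label{th:incidence}
There are $\alpha>0$ and $C$ such that the following holds. Let $\ell$ be a prime and $Q=2^\ell$. If $M\le Q^{1.9}$, then at most $M$ points and at most $M$ lines in $\F_Q^2$ determine at most $CM^{3/2-\alpha}$ incidences.
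\end{theorem}

The next lemma is a version of Bourgain's extractor, and the proof follows \cite{Bou} and the exposition \cite{Rao}. We work in characteristic two, so that the construction does not have to find a large prime.

\begin{lemma}\label{le:extractor}
There are $\gamma\in(0,1/10)$ and $\ell_0$ such that the following holds. Let $\ell\ge\ell_0$ be a prime, $Q=2^\ell$ and $1\le m\le\gamma\ell$. There is a polynomial time computable map $\Ext\colon\F_Q^2\to\{0,1\}^m$ such that
\[
\Big|\sum_{y,z}f(y)g(z)(-1)^{v\cdot\Ext(y,z)}\Big|\le Q^{-\gamma}
\]
for all nonzero $v\in\{0,1\}^m$ and all $f,g\colon\F_Q\to\C$ with $\|f\|_1,\|g\|_1\le1$ and $\|f\|_\infty,\|g\|_\infty\le Q^{-1/2+\gamma}$.
\end{lemma}

\begin{proof}
We may assume that $\alpha\le1$. Put $\beta=\alpha/3$ and $\gamma=\beta/20$.

Let $\mathcal G$ be the multiplicative group of polynomials $1+u_1T+u_2T^2$ over $\F_Q$, taken modulo $T^3$. If $(e_i)$ is a basis of $\F_Q$ over $\F_2$, then $\xi\mapsto\prod_i(1+e_iT)^{\xi_i}$ is an isomorphism from $\Z_4^\ell$ onto $\mathcal G$. Indeed, the coefficient of $T$ determines $\xi$ modulo $2$. Since $(1+e_iT)^2=1+e_i^2T^2$ and $(e_i^2)$ is also a basis, the coefficient of $T^2$ then determines $\xi$. This also shows how to compute the inverse. We identify the two groups and write $\iota(y)\in\Z_4^\ell$ for the element $1+yT$.

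For $0\le j<m$, let the $j$-th bit of $\Ext(y,z)$ be $\lfloor t_j/2\rfloor$, where
\[
t_j=\sum_{i=1}^{\ell-j}\iota(y)_i\,\iota(z)_{i+j}\in\Z_4=\{0,1,2,3\}.
\]
We have $(-1)^{\lfloor t/2\rfloor}=\frac{1-\ii}2\ii^t+\frac{1+\ii}2\ii^{-t}$. Hence $(-1)^{v\cdot\Ext(y,z)}$ is a linear combination of functions $K(\iota(y),\iota(z))$, with coefficients of total modulus at most $2^{m/2}$, where
\[
K(\xi,\eta)=\ii^{\,\xi\cdot B\eta},\qquad B=\sum_{j:\,v_j=1}\pm J^j,
\]
and $J$ is the nilpotent shift on $\Z_4^\ell$. Each such $B$ is $J^{j_0}$ times an invertible matrix, for some $j_0<m$. So $|\ker B|\le4^m$, and the matrix $K$ has operator norm $(4^\ell|\ker B|)^{1/2}\le2^mQ$.

Fix one such $K$. Regard $f$ and $g$ as functions on $\Z_4^\ell$ via $\iota$, and let $\Theta=|\sum f(\xi)g(\eta)K(\xi,\eta)|$. The function $K$ is a character in each variable. By H\"older's inequality,
\[
\Theta^3\le\sum_\eta|g(\eta)|\Big|\sum_\xi f(\xi)K(\xi,\eta)\Big|^3=\sum_{\xi,\eta}f^{*3}(\xi)\tilde g(\eta)K(\xi,\eta)
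\]
for some $\tilde g$ with $|\tilde g|=|g|$. The same argument in the other variable gives
\begin{equation}\label{eq:nine}
\Theta^9\le\Big|\sum_{\xi,\eta}F(\xi)G(\eta)K(\xi,\eta)\Big|,\qquad\text{where }|F|\le|f|^{*3},\ |G|\le|g|^{*3}.
\end{equation}

Let $\mathcal P$ be the set on which $|f|^{*3}>Q^{-1-\beta}$, viewed as a set of at most $Q^{1+\beta}$ points $(u_1,u_2)\in\F_Q^2$. For fixed $a,b$ and varying $y$, the product $(1+aT)(1+bT)(1+yT)$ runs once through the line
\[
L_{a,b}=\{u_2=(a+b)u_1+ab+(a+b)^2\}.
\]
This line determines $a+b$ and $ab$, so it arises from at most two pairs $(a,b)$. If the pair $(a,b)$ is given the weight $|f(a)f(b)|$, then each line has weight at most $2Q^{-1+2\gamma}$, and the total weight is at most one. Comparing with the $Q$ lines that contain the most points of $\mathcal P$, and applying Theorem \ref{th:incidence}, we find
\[
\sum_{\mathcal P}|f|^{*3}\le Q^{-1/2+\gamma}\sum_{a,b}|f(a)f(b)|\,|L_{a,b}\cap\mathcal P|\le CQ^{-3/2+3\gamma}Q^{(1+\beta)(3/2-\alpha)}\le CQ^{-\beta}.
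\]
Thus $F=F_1+F_2$, with disjoint supports, $\|F_1\|_1\le CQ^{-\beta}$ and $\|F_2\|_2^2\le Q^{-1-\beta}$. The same holds for $G$. By \eqref{eq:nine},
\[
\Theta^9\le\|F_1\|_1+\|G_1\|_1+2^mQ\|F_2\|_2\|G_2\|_2\le C2^mQ^{-\beta}.
\]
As $2^m\le Q^\gamma$, the sum in the lemma is at most $CQ^{\gamma/2+(\gamma-\beta)/9}=CQ^{-29\gamma/18}$. This is at most $Q^{-\gamma}$ for large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:seed}]
Put $j=3m+4$. Let $\ell$ be the least prime exceeding $\max(4j/\gamma,\ell_0)$, and let $Q=2^\ell$ and $e=(\ell-1)/2$. If $C_2$ is large, we can choose disjoint registers $P_1,P_2,P_3\subseteq X_0$ and $R_1,R_2\subseteq Y_0$ with
\[
|P_1|=|R_1|=j,\qquad|P_2|=|R_2|=2e,\qquad|P_3|=m .
\]
We embed $\{0,1\}^{2j}$ into $\F_{2^e}$ and $\{0,1\}^{2e}$ into $\F_Q$. The unitary $W$ acts as follows.
\begin{itemize}
\item[(i)] On $P_1R_1$ it maps the Bell state $\beta_x=2^{-j/2}\sum_a(-1)^{x''\cdot a}|a\ra|a\oplus x'\ra$ to $|x\ra$, where $x=(x',x'')\in\{0,1\}^{2j}$.
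\item[(ii)] Controlled by $x$, it applies $M_x$ to both $P_2$ and $R_2$.
\item[(iii)] It adds $\Ext(y,z)$ to $P_3$, where $y$ and $z$ are the contents of $P_2$ and $R_2$.
\end{itemize}
The outcome $w$ is read from $P_3$, which we list first. Fix $v\ne0$ and let $O_v$ be the Hermitian operator such that $\la\psi|O_v|\psi\ra=\sum_w(-1)^{v\cdot w}\pp(w)$. We first show that for unit vectors $\phi\in\Ha_X$ and $\zeta\in\Ha_Y$,
\begin{equation}\label{eq:product}
|\la\phi\otimes\zeta|O_v|\phi\otimes\zeta\ra|\le5\cdot2^{-j}.
\end{equation}

Let $\Pi^x_y=M_x^\dag|y\ra\la y|M_x$ and $p_x(y)=\la\phi|\Pi_y^x|\phi\ra$. Define heavy values of $y$ as in Lemma \ref{le:mub}, with $t=4^j$ and the reduced state of $\phi$ on $P_2$. Define heavy values of $z$ in the same way from $\zeta$. The operator $\la\zeta|\big(|\beta_x\ra\la\beta_x|\big)|\zeta\ra$ on $P_1$ is at most $2^{-j}\id$, because $\beta_x$ is maximally entangled. Hence $\pp(x,y)\le2^{-j}p_x(y)$, and by Lemma \ref{le:mub} the probability that $y$ is heavy for $x$ is at most $2\cdot2^{-j}$. The same holds for $z$. So the outcomes in which $y$ or $z$ is heavy contribute at most $4\cdot2^{-j}$ to \eqref{eq:product}.

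For the other outcomes, fix $x$ and expand $|\beta_x\ra\la\beta_x|$ into $4^j$ product operators. The contribution of $x$ is
\[
2^{-j}\sum_{a,a'}\pm\sum_{y,z\text{ not heavy}}f_{a,a'}(y)g_{a,a'}(z)(-1)^{v\cdot\Ext(y,z)},
\]
where, with $\mathsf Z_v=\mathrm{diag}((-1)^{v\cdot u})$ acting on $P_3$,
\[
f_{a,a'}(y)=\la\phi|\big(|a\ra\la a'|\otimes\Pi^x_y\otimes\mathsf Z_v\big)|\phi\ra,\qquad g_{a,a'}(z)=\la\zeta|\big(|a\oplus x'\ra\la a'\oplus x'|\otimes\Pi^x_z\big)|\zeta\ra .
\]
We have $|f_{a,a'}(y)|\le p_x(y)$. If $y$ is not heavy, this is at most $2^{2j-e}\le Q^{-1/2+\gamma}$. The same applies to $g_{a,a'}$, so by Lemma \ref{le:extractor} each inner sum has modulus at most $Q^{-\gamma}$. Summing over $a$, $a'$ and $x$ gives at most $2^{3j}Q^{-\gamma}\le2^{-j}$, and \eqref{eq:product} follows.

The norm of an operator is at most twice its numerical radius, and equals it if the operator is Hermitian. Applying this first on $\Ha_X$ and then on $\Ha_Y$, we get $|\la\phi'\otimes\zeta'|O_v|\phi\otimes\zeta\ra|\le10\cdot2^{-j}$ for all unit vectors. The Schmidt coefficients of $\psi\in\Lambda_{2^m}$ sum to at most $2^{m/2}$, so $|\la\psi|O_v|\psi\ra|\le10\cdot2^{m-j}$. By Fourier inversion,
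\[
|2^m\pp(w)-1|\le\sum_{v\ne0}|\la\psi|O_v|\psi\ra|\le10\cdot2^{2m-j}\le2^{-m}.\qedhere
\]
\end{proof}

\subsection{Data hiding}\label{sec:hiding}

Call a measurement \emph{$k$-limited} if each of its elements is a nonnegative combination of projections onto vectors in $\Lambda_{2^k}$. For $k=0$ these are the separable measurements. The class contains every protocol in which Alice and Bob, without prior entanglement, use local operations and unlimited classical communication, and send at most $k$ qubits in total. To see this, refine the protocol so that it ends with local rank one measurements, and follow a final product vector backwards along one branch. Local Kraus operators do not increase its Schmidt rank, and each transmitted qubit at most doubles it.

We use the encoding from \cite{Ada}, with the Haar unitary replaced by the explicit one.

\begin{corollary}\label{cor:hiding}
Assume \eqref{eq:hyp} and let $2^{1-k}\le\varepsilon<1$. Put $b=\lceil2\log_2(1/\varepsilon)\rceil+2$, and encode a uniformly distributed message $a\in\{0,1\}^{n-b}$ as
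\[
\mathcal E(a)=U^\dag\big(|a\ra\la a|\otimes\id/d_B\big)U,
\]
with $U$ from Theorem \ref{th:main}. Encoding and perfect decoding take polynomial time. For every $k$-limited measurement and every outcome of positive probability, the posterior distribution of the message is within $\varepsilon$ of uniform in Hellinger distance.

If instead $b=0$, the $2^n$ states $\mathcal E(a)$ form an orthonormal basis, and the mutual information between the message and the outcome of any $k$-limited measurement is less than two bits.
\end{corollary}

\begin{proof}
We have $\la\psi|\mathcal E(a)|\psi\ra=p^A_{U\psi}(a)/d_B$. By Bayes' rule, each posterior is therefore a mixture of distributions $p^A_{U\psi}$ with $\psi\in\Lambda_{2^k}$. The function $D_H(\cdot,\unif)^2$ is convex and $H$ is concave, so the claims follow from \eqref{eq:mainH} and \eqref{eq:mainE}.
\end{proof}

For comparison, local measurements reveal $n/2$ bits about a uniformly chosen element of the Bell basis.

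\subsection{Optimality}\label{sec:optimality}

The bound $d_B\gtrsim\varepsilon^{-2}$ in \cite{Ada} concerns relations that hold for all states. We show that it persists for product states, and for arbitrary encodings. We use a theorem of Matthews, Wehner and Winter \cite{MWW}: on any $\Ha_X\otimes\Ha_Y$ there is a product of two local measurements, with elements $N_i$, such that $\sum_i|\tr(N_i\xi)|\ge\|\xi\|_{HS}/C_4$ for every traceless Hermitian $\xi$.

\begin{prop}\label{prop:lower}
Let $\rho_1,\ldots,\rho_M$, $M\ge2$, be states with pairwise orthogonal supports on a bipartite space of dimension $d$, encoding a uniform message. Suppose that for every product measurement the posterior is within $\varepsilon$ of uniform in total variation, on average over the outcome. Then $M\le16C_4^2\varepsilon^2d$.
\end{prop}

\begin{proof}
Let $\bar\rho=M^{-1}\sum_a\rho_a$ and let $r_a$ be the rank of $\rho_a$, so that $\sum_ar_a\le d$. By orthogonality, $\|\rho_a-\bar\rho\|_{HS}\ge\frac12\|\rho_a\|_{HS}\ge\frac12r_a^{-1/2}$. The hypothesis, Bayes' rule and Jensen's inequality give
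\[
\varepsilon\ge\frac1{2M}\sum_{a,i}|\tr N_i(\rho_a-\bar\rho)|\ge\frac1{4C_4M}\sum_ar_a^{-1/2}\ge\frac1{4C_4}\sqrt{\frac Md}.\qedhere
\]
\end{proof}

In view of \eqref{eq:compare}, the overhead in Corollary \ref{cor:hiding} is optimal up to an additive constant. Also, when $d_A\ge2$, no unitary can improve the term $d_B^{-1/2}$ in \eqref{eq:mainH} by more than a constant factor, even on product states.

\subsection{Further applications: universal entanglers}\label{sec:entangler}

In this section each party holds $n\ge2$ qubits.

\begin{theorem}\label{th:entangler}
There is a constant $C_5$ such that for every integer $k$ with $\log_2n\le k\le n$ there is an explicit unitary $U'$ on $XY$ with the following property. For every $\psi\in\Lambda_{2^k}$, the vector $U'\psi$ is within distance $2^{-k}$ of a vector whose Schmidt coefficients are all at most $2^{-n/2+C_5k\log_2(2n/k)}$.

In particular, for $k=\lceil\log_2n\rceil$, $U'$ maps every product state to a state with entanglement entropy at least $n-C\log^2n$ bits.
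\end{theorem}

\begin{proof}
Put $\kappa=2k+8$, $h=C_3\kappa$, $m=\lceil h\log_2(2n/k)\rceil$ and $g=C_2m$. We may assume that $g+h\le n$, since otherwise the bound exceeds one for large $C_5$. Split $X=X_0X_1$ and $Y=Y_0Y_1$ with $|X_0|=|Y_0|=g$. Apply $W$ to $X_0Y_0$, and then an $(n-g,h,\kappa)$-family with seed $w$ to both $X_1$ and $Y_1$. Call the resulting state $\Phi$. Let $a$ and $a'$ be the first $n-g-h$ bits of $X_1$ and of $Y_1$, and put $M=2^{n-g-h}$. The last step of $U'$ is multiplication by $(-1)^{a\cdot a'}$.

Any operator on $X_0Y_0$ is a sum of $4^g$ product operators. Summing also over $w$, we see that $\Phi$ has Schmidt rank at most $r=2^{k+m+2g}$. By Lemma \ref{le:first-seed}, each of $a$ and $a'$ is $2^{1-\kappa}$-uniform. So for each of them, the values with probability above $2/M$ have total probability at most $2^{2-\kappa}$. Remove these values by local projections. This changes $\Phi$ by at most $2^{-k-1}$ in norm, and gives a vector with Schmidt decomposition $\sum_{i\le r}\lambda_i\phi_i\otimes\zeta_i$. Writing $\phi_i=\sum_a|a\ra\otimes\phi_i(a)$ and similarly for $\zeta_i$, we have
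\[
\lambda_i^2\|\phi_i(a)\|^2\le2/M,\qquad\lambda_i^2\|\zeta_i(a')\|^2\le2/M\qquad\text{for all }a,a'.
\]
Now discard the terms with $\lambda_i<2^{-k-1}r^{-1/2}$, at a further cost of at most $2^{-k-1}$.

After the last step, the coefficient matrix of the $i$-th term is $\lambda_iA_i\,\big((-1)^{a\cdot a'}\big)\,B_i^T$, where $A_i|a\ra=|a\ra\otimes\phi_i(a)$ and $B_i|a'\ra=|a'\ra\otimes\zeta_i(a')$. The middle matrix has norm $\sqrt M$, while $A_i$ and $B_i$ have norm at most $\lambda_i^{-1}\sqrt{2/M}$. The sum of the remaining terms therefore has operator norm at most
\[
\sum_i\frac2{\lambda_i\sqrt M}\le2^{k+2}r^{3/2}M^{-1/2}\le2^{-n/2+Cm}.
\]
This proves the first claim.

Let $\tau$ be this bound. By Mirsky's inequality for singular values, the squares of those Schmidt coefficients of $U'\psi$ that exceed $2\tau$ sum to at most $4^{1-k}$. The entanglement entropy is thus at least $(1-4^{1-k})\log_2(1/(4\tau^2))$ bits, which gives the second claim.
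\end{proof}

\subsection{Embeddings of low rank matrices}\label{sec:matrices}

Let $q$ be a large power of two. Identify $\C^q\otimes\C^q$ with the space of $q\times q$ matrices, so that Schmidt rank becomes rank. We have
\[
\|U\psi\|_{\ell_1^{d_A}(\ell_2^{d_B})}=\sqrt{d_A}\,\big(1-D_H(p^A_{U\psi},\unif)^2\big).
\]
Theorem \ref{th:main} with $b=2$ therefore gives an explicit orthogonal transformation $U$ such that
\[
\tfrac q3\|T\|_{HS}\le\|UT\|_{\ell_1}\le q\|T\|_{HS}\qquad\text{whenever }\mathrm{rank}\,T\le q^c .
\]

Theorem \ref{th:seed} gives dimension reduction. Random linear maps with $O(qr)$ rows approximately preserve the norms of all matrices of rank $r$, and this property is the basis of low rank matrix recovery \cite{RFP,CP}. The following explicit maps need more rows than random ones, but they compress by a power of $q$.

\begin{corollary}\label{cor:rip}
Let $m=\lfloor C_2^{-1}\log_2q\rfloor$, let $W$ be as in Theorem \ref{th:seed}, and put $\mathcal A=2^{m/2}(\la0^m|\otimes\id)W$. Then $\mathcal A$ maps $q\times q$ matrices to $\C^{q^2/2^m}$, and
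\[
\big|\,\|\mathcal AT\|_2^2-\|T\|_{HS}^2\big|\le2^{-m}\|T\|_{HS}^2\qquad\text{whenever }\mathrm{rank}\,T\le2^m .
\]
Moreover, let $\mathcal N$ be the channel $\tr_Y$, restricted to states on the range of $\mathcal A^\dag$. Its minimum output min-entropy, in bits, satisfies
\[
H_\infty^{\min}(\mathcal N)\ge m-\log_2(1+2^{-m}),\qquad H_\infty^{\min}(\mathcal N\otimes\mathcal N)\le m .
\]
\end{corollary}

\begin{proof}
The first claim is the case $w=0^m$ of Theorem \ref{th:seed}. The operator $P=2^{-m}\mathcal A^\dag\mathcal A$ is a real projection. The largest output eigenvalue of $\mathcal N$ is the maximum of $\la\psi|P|\psi\ra$ over product states, which is at most $2^{-m}(1+2^{-m})$. For two copies we argue as in \cite{HW}. On the product of two local maximally entangled states, $P\otimes P$ has expectation $q^{-2}\tr(PP^T)=2^{-m}$.
\end{proof}

Hayden and Winter \cite{HW} found this behaviour for random channels. Explicit violations of additivity for R\'enyi entropies are given in \cite{GHP,DL}. The feature of Corollary \ref{cor:rip} is that the entropy is proportional to the number of qubits, while the second copy adds essentially nothing to it.

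\section{Concluding remarks}

For states of Schmidt rank up to a small power of the dimension, the Haar unitary in \eqref{eq:haar} can be replaced by an explicit circuit with the same leading term. The resulting data hiding scheme has optimal overhead, and this overhead does not grow with the amount of quantum communication, up to $cn$ qubits.

Random unitaries remain stronger in two respects. For an equal split they tolerate Schmidt rank of order $\varepsilon^22^{n/2}$, whereas our constant $c$ is small. They also allow one party to hold only $O(\log(1/\varepsilon))$ qubits, whereas we need $C\log^2n$. In both of these extreme regimes the set of states contains a subspace of proportional dimension. Reaching either of them would thus give explicit almost Euclidean subspaces of $\ell_1$ of proportional dimension, a problem that we do not solve here.

\begin{thebibliography}{99}

\bibitem{Ada} R.~Adamczak, \emph{Metric and classical fidelity uncertainty relations for random unitary matrices}, arXiv:1608.06658 (2016).

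\bibitem{Bou} J.~Bourgain, \emph{More on the sum-product phenomenon in prime fields and its applications}, Int. J. Number Theory \textbf{1} (2005), 1--32.

\bibitem{BKT} J.~Bourgain, N.~Katz, and T.~Tao, \emph{A sum-product estimate in finite fields, and applications}, Geom. Funct. Anal. \textbf{14} (2004), 27--57.

\bibitem{BKR} A.~Broadbent, U.~Kapshikar, and D.~Rochette, \emph{Keyless secrecy against bounded adversaries}, arXiv:2609.12251 (2026).

\bibitem{CP} E.~J. Cand\`es and Y.~Plan, \emph{Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements}, IEEE Trans. Inform. Theory \textbf{57} (2011), 2342--2359.

\bibitem{CDJYY} J.~Chen, R.~Duan, Z.~Ji, M.~Ying, and J.~Yu, \emph{Existence of universal entangler}, J. Math. Phys. \textbf{49} (2008), 012103.

\bibitem{CJKZZ} J.~Chen, Z.~Ji, D.~W. Kribs, B.~Zeng, and F.~Zhang, \emph{Minimum entangling power is close to its maximum}, J. Phys. A \textbf{52} (2019), 215302.

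\bibitem{DL} H.~Derksen and B.~Lovitz, \emph{Constructive counterexamples to the additivity of minimum output R\'enyi entropy of quantum channels for all $p>1$}, preprint (2025).

\bibitem{DLT} D.~P. DiVincenzo, D.~W. Leung, and B.~M. Terhal, \emph{Quantum data hiding}, IEEE Trans. Inform. Theory \textbf{48} (2002), 580--598.

\bibitem{DP} S.~Dziembowski and K.~Pietrzak, \emph{Intrusion-resilient secret sharing}, Proc. 48th FOCS (2007), 227--237.

\bibitem{FHS} O.~Fawzi, P.~Hayden, and P.~Sen, \emph{From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking}, J. ACM \textbf{60} (2013), no.~6; arXiv:1010.3007.

\bibitem{GHP} A.~Grudka, M.~Horodecki, and \L.~Pankowski, \emph{Constructive counterexamples to the additivity of the minimum output R\'enyi entropy of quantum channels for all $p>2$}, J. Phys. A \textbf{43} (2010), 425304.

\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan, \emph{Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes}, J. ACM \textbf{56} (2009), no.~4.

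\bibitem{HLSW} P.~Hayden, D.~Leung, P.~W. Shor, and A.~Winter, \emph{Randomizing quantum states: constructions and applications}, Comm. Math. Phys. \textbf{250} (2004), 371--391.

\bibitem{HW} P.~Hayden and A.~Winter, \emph{Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$}, Comm. Math. Phys. \textbf{284} (2008), 263--280.

\bibitem{Ind} P.~Indyk, \emph{Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$}, Proc. 39th STOC (2007), 615--620.

\bibitem{KK} R.~Kasher and J.~Kempe, \emph{Two-source extractors secure against quantum adversaries}, Theory Comput. \textbf{8} (2012), 461--486.

\bibitem{MWW} W.~Matthews, S.~Wehner, and A.~Winter, \emph{Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding}, Comm. Math. Phys. \textbf{291} (2009), 813--843.

\bibitem{Rao} A.~Rao, \emph{An exposition of Bourgain's 2-source extractor}, ECCC Report TR07-034 (2007).

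\bibitem{RFP} B.~Recht, M.~Fazel, and P.~A. Parrilo, \emph{Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization}, SIAM Rev. \textbf{52} (2010), 471--501.

\bibitem{Sho} V.~Shoup, \emph{New algorithms for finding irreducible polynomials over finite fields}, Math. Comp. \textbf{54} (1990), 435--447.

\bibitem{Zuc} D.~Zuckerman, \emph{Linear degree extractors and the inapproximability of max clique and chromatic number}, Theory Comput. \textbf{3} (2007), 103--128.

\end{thebibliography}
\end{document}
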